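# Minimax Regret of Covariance-Adaptive Combinatorial Semi-Bandits under Adaptive Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic combinatorial semi-bandits with $d$ items, rewards in $[0,1]$ and an unknown covariance matrix $\Sigma$. At each round, the environment adaptively chooses which actions are available from a fixed catalogue of $P$ sets of at most $m$ items. Let $V$ be the covariance complexity of Zhou et al. (2024a). We give an algorithm that makes one linear optimization per round. For $T\ge md^2$ and up to logarithmic factors, its regret is at most the geometric mean of $\sqrt{TV\log P}$ and $\sqrt{Tm\operatorname{tr}\Sigma}$. We prove a matching lower bound on catalogues built from matching vector families, against environments that know the means. For independent items of constant variance, the worst-case rate is thus $(m\log P)^{1/4}\sqrt{dT}$. We also determine, for Gaussian rewards and unknown sampling rules, the exploration factor that the ellipsoidal width of Zhou et al. requires of any estimator. Up to logarithms, it is $m^{1/2}$ if negative covariances are counted and $m^{1/3}$ if they are dropped.

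**Keywords.** Combinatorial Semi-Bandits; Covariance; Sleeping Bandits; Minimax Regret; Matching Vectors

## 1 Introduction

In a combinatorial semi-bandit, a player repeatedly selects a set of items, sees the reward of each, and collects the total. Adding up item-wise confidence intervals treats the items as perfectly correlated. Combes et al. (2015), Degenne and Perchet (2016), Perrault et al. (2020) and Zhou et al. (2024a) use joint confidence regions instead, so that weakly correlated instances cost less.

These regions are valid however the data were collected. They therefore remain usable when the available actions change in response to the past. Their exploration parameters, however, grow polynomially with the dimension. The parameter of `OLS-UCBV` (Zhou et al., 2024a) is linear in the number of items, which outweighs the gain from the covariance at polynomial horizons. We determine how much of that gain can be kept.

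**Problem formulation.** There are $d$ items and a known catalogue $\mathcal A$ of $P\ge2$ actions. Each action is a set of at most $m\le d$ items, identified with its indicator vector, and every item belongs to some action. The interaction lasts $T\ge2$ rounds and follows Framework 1. The standard model is the case $\mathcal A_t=\mathcal A$.

> **Framework 1** Semi-Bandit with Adaptive Availability
>
> For each $t\in[T]$:
> - The environment announces a nonempty menu $\mathcal A_t\subseteq\mathcal A$.
> - The player selects $A_t\in\mathcal A_t$.
> - A vector $Y_t$ is drawn from a fixed unknown distribution.
> - The player earns $\langle A_t,Y_t\rangle$ and sees $(Y_{t,i})_{i\in A_t}$.

With $\mu=\mathbb E[Y_t]$, the regret is
$$R_T=\sum_{t=1}^T\max_{a\in\mathcal A_t}\langle a-A_t,\mu\rangle .$$

**Assumptions.** Except in Section 4, $Y_t\in[0,1]^d$. The vector $Y_t$ has covariance $\Sigma$ and is independent of everything determined before it is drawn. The rule producing the menus may be randomized, and may depend on the past and on the reward distribution. We write $\eta_t=Y_t-\mu$ and
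$$\sigma_i^2=\max_{a\in\mathcal A:\,i\in a}\sum_{j\in a}(\Sigma_{ij})_+,\qquad V=\sum_i\sigma_i^2,\qquad \Lambda=\sum_i\sigma_i\sqrt{\Sigma_{ii}} .$$
Then $\operatorname{tr}\Sigma\le\Lambda\le\sqrt{V\operatorname{tr}\Sigma}\le V$. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides only powers of $\log(dT)$.

**Contributions.**

1. We introduce `FreezeUCBV`, which needs no knowledge of $\Sigma$ and makes one linear optimization per round. Its regret is $\tilde O\big((m\log P)^{1/4}\sqrt{\Lambda T}+d\sqrt{md}\big)$ (Theorem 3).
2. We construct catalogues on which the leading term is optimal up to logarithms for $T\ge md^2$, even if $\Sigma$ is known (Theorem 4). They cover all regimes $\log P\approx m^\alpha$ and $V\approx m^\beta\operatorname{tr}\Sigma$ with $\alpha+\beta<1$. The minimax regret there is $m^{(1+\alpha+\beta)/4+o(1)}\sqrt{T\operatorname{tr}\Sigma}$ at $T=md^2$. In these catalogues $d$ is superpolynomial in $m$, but $\log d=m^{o(1)}$.
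3. We show, in the Gaussian model, that no estimator combined with the width of `OLS-UCBV` achieves an exploration factor $m^{1/4}$ for all sampling rules. The optimal exponent is $1/2$, or $1/3$ after dropping negative covariances (Theorem 6).

## 2 FreezeUCBV

Each item has one unit of weight to distribute among its observations. A weight is fixed before the observation is seen, and is smaller when the item is played with strongly correlated companions. Once the unit is spent, the item's estimate is frozen and its bonus is switched off.

We use the parameters and the grid of accuracy levels
$$h=\log(5d^2T^2),\qquad L=h+\log P,\qquad \mathcal E=\{2^k/T:\ 0\le k\le\lceil\log_2(mT)\rceil\}.$$
Note that $\log(eT)\le h$, $L\le dh^2$ and $|\mathcal E|\le 2mT$.

### 2.1 Estimators for covariance and mean

Let $n_{t,ij}$ count the rounds up to $t$ in which $i$ and $j$ were both played, and let $n_{t,i}=n_{t,ii}$. Let $\hat\mu_{t,i}$ be the empirical mean of item $i$, set to $0$ if $n_{t,i}=0$.

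**Covariance estimation.** Group the joint observations of $i$ and $j$ into $k=\lfloor n_{t,ij}/2\rfloor$ disjoint consecutive pairs. The $r$-th pair, observed at rounds $s$ and $s'$, gives $U_r=\frac12(Y_{s,i}-Y_{s',i})(Y_{s,j}-Y_{s',j})$. Define the symmetric matrix
$$\hat\Sigma_{t,ij}=\min\Big\{1,\ \frac1k\Big(\sum_{r\le k}\big(U_r+U_r^2/m\big)+mh\Big)_+\Big\},\tag{1}$$
with $\hat\Sigma_{t,ij}=1$ if $k=0$. The item bonus is
$$b_{t,i}=\min\Big\{1,\ \sqrt{2h\hat\Sigma_{t,ii}/n_{t,i}}+h/n_{t,i}\Big\},\tag{2}$$
with $b_{t,i}=1$ if $n_{t,i}=0$.

**Mean estimation.** For $i\in A_t$, put $v_{t,i}=\sum_{j\in A_t}\hat\Sigma_{t-1,ij}$. For each $\varepsilon\in\mathcal E$, start from the unspent weight $\rho^\varepsilon_{0,i}=1$ and set
$$w^\varepsilon_{t,i}=\mathbb 1\{i\in A_t\}\min\Big\{\frac{\varepsilon^2}{mL(v_{t,i}+\varepsilon)},\ \rho^\varepsilon_{t-1,i}\Big\},\qquad \rho^\varepsilon_{t,i}=\rho^\varepsilon_{t-1,i}-w^\varepsilon_{t,i}.\tag{3}$$
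The estimator at level $\varepsilon$ is
$$\tilde\mu^\varepsilon_{t,i}=\sum_{s\le t}w^\varepsilon_{s,i}Y_{s,i}+\rho^\varepsilon_{t,i}\hat\mu_{t,i}
=\mu_i+\sum_{s\le t}w^\varepsilon_{s,i}\eta_{s,i}+\rho^\varepsilon_{t,i}(\hat\mu_{t,i}-\mu_i).\tag{4}$$

### 2.2 Confidence bounds for covariance and mean

**Proposition 1.** *There is an event $\mathcal C$ of probability at least $1-1/T$ on which, for all $t\le T$ and all $i,j$,*
$$(\Sigma_{ij})_+\le\hat\Sigma_{t,ij}\le(\Sigma_{ij})_++\frac{2\Sigma_{ii}}m+\frac{16mh}{n_{t,ij}+1},\qquad |\hat\mu_{t,i}-\mu_i|\le b_{t,i}.$$

*Proof.* Since $A_t$ is chosen before $Y_t$ is drawn, the successive observations of an item or a pair are i.i.d., once extended by independent copies beyond the horizon. We have $|U_r|\le1/2$, $\mathbb EU_r=\Sigma_{ij}$ and $\mathbb EU_r^2\le\Sigma_{ii}/2$. For $|x|\le1/2$, both $e^{x-x^2}\le1+x$ and $e^{x^2}\le1+2x^2$ hold. Hence
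$$\mathbb E\,e^{\pm(U_r-\Sigma_{ij})/m-U_r^2/m^2}\le1,\qquad \mathbb E\,e^{U_r^2-\Sigma_{ii}}\le1 .$$
By Ville's inequality, with probability at least $1-3d^2e^{-h}$, for all $i,j,k$,
$$\Big|\sum_{r\le k}U_r-k\Sigma_{ij}\Big|\le\frac1m\sum_{r\le k}U_r^2+mh,\qquad \sum_{r\le k}U_r^2\le k\Sigma_{ii}+h .$$
Before clipping, the estimate (1) therefore lies between $\Sigma_{ij}$ and $\Sigma_{ij}+2\Sigma_{ii}/m+4mh/k$. If $k\ge1$ then $k\ge(n_{t,ij}+1)/4$, which gives the first claim. The case $k=0$ is immediate.

By Bernstein's inequality, $|\hat\mu_{t,i}-\mu_i|\le\sqrt{2h\Sigma_{ii}/n_{t,i}}+h/n_{t,i}$ for all items and sample sizes, with probability at least $1-2dTe^{-h}$. This gives the second claim. The two failure probabilities sum to at most $1/T$. ∎

**Proposition 2.** *There is an event $\mathcal G$ with $\mathbb P(\mathcal C\cap\mathcal G)\ge1-2/T$ such that, on $\mathcal C\cap\mathcal G$, for all $a\in\mathcal A$, $\varepsilon\in\mathcal E$ and $t\le T$,*
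$$|\langle a,\tilde\mu^\varepsilon_t-\mu\rangle|\le2\varepsilon+\sum_{i\in a}\rho^\varepsilon_{t,i}b_{t,i}.$$

*Proof.* Fix $a$ and $\varepsilon$. The variables $X_s=\sum_{i\in a}w_{s,i}\eta_{s,i}$ are martingale differences, and $|X_s|\le\varepsilon/L$ by (3). Let $Q_s$ be their conditional variances. On $\mathcal C$, the inequality $2xy\le x^2+y^2$ gives
$$Q_s\le\sum_{i,j\in a\cap A_s}w_{s,i}w_{s,j}\hat\Sigma_{s-1,ij}\le\sum_{i\in a\cap A_s}w_{s,i}^2v_{s,i}\le\frac{\varepsilon^2}{mL}\sum_{i\in a}w_{s,i}.$$
Each item spends at most one unit, so $\sum_sQ_s\le\varepsilon^2/L$ on $\mathcal C$.

Take $\lambda=L/\varepsilon$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the processes $\exp(\pm\lambda\sum X_s-\lambda^2\sum Q_s)$ are supermartingales. With probability at least $1-2e^{-L}$, for all $t$,
$$\Big|\sum_{s\le t}X_s\Big|\le\lambda\sum_{s\le t}Q_s+L/\lambda,$$
and the right side is at most $2\varepsilon$ on $\mathcal C$. The union bound over $a$ and $\varepsilon$ costs $2P|\mathcal E|e^{-L}\le1/T$. Conclude with (4) and Proposition 1. ∎

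### 2.3 Algorithm

The term $2\varepsilon$ is the same for all actions, so the optimistic action maximizes a linear function:
$$A_t\in\arg\max_{a\in\mathcal A_t}\ \sum_{i\in a}\big(\tilde\mu^\varepsilon_{t-1,i}+\rho^\varepsilon_{t-1,i}b_{t-1,i}\big).\tag{5}$$
A smaller level is more accurate but keeps the bonuses active for longer. The algorithm balances these two costs by doubling.

> **Algorithm 2** `FreezeUCBV`
>
> **Input** $T,d,m,\log P$. Set $\varepsilon=1/T$ and $S=0$.
>
> **for** $t=1,\dots,T$ **do**
> 1. Receive $\mathcal A_t$ and play $A_t$ from (5).
> 2. Add $c_t=\sum_{i\in A_t}\rho^\varepsilon_{t-1,i}b_{t-1,i}$ to $S$.
> 3. Update (1)–(4), for all levels in $\mathcal E$.
> 4. If $S>\varepsilon T$, double $\varepsilon$ and reset $S=0$.

Since $c_t\le m$, the level never leaves $\mathcal E$. Besides (5), a round takes $O(d+m^2+m\log(mT))$ operations.

### 2.4 Regret upper bound

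**Theorem 3.** *For every catalogue, every distribution on $[0,1]^d$ and every menu rule, `FreezeUCBV` satisfies*
$$\mathbb E[R_T]\le C\min\Big\{(mLh)^{1/4}\sqrt{\Lambda T},\ \sqrt{mhT\operatorname{tr}\Sigma}\Big\}+Ch^2d\sqrt{md}.$$

*Proof.* The complement of $\mathcal C\cap\mathcal G$ contributes at most $2m$, so we work on that event.

By Proposition 2 and (5), a round played at level $\varepsilon$ has regret at most $4\varepsilon+2c_t$. The $c_t$ of that level sum to at most $\varepsilon T+m$. If $\bar\varepsilon$ is the last level used, then
$$R_T\le8\bar\varepsilon T+2m|\mathcal E|.\tag{6}$$
As $|\mathcal E|\le Ch$, we are done if $\bar\varepsilon=1/T$. Otherwise, the level $\varepsilon=\bar\varepsilon/2$ exceeded its budget.

Let $N_i$ count the rounds with $i\in A_t$ and $\rho^\varepsilon_{t-1,i}>0$. These are the first $N_i$ plays of $i$. Proposition 1 gives
$$b_{t,i}\le\sqrt{\frac{12h\Sigma_{ii}}{n_{t,i}+1}}+\frac{10h\sqrt m}{n_{t,i}+1}.$$
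Summing over these plays,
$$\varepsilon T\le7\sqrt h\sum_i\sqrt{\Sigma_{ii}N_i}+10h^2d\sqrt m.\tag{7}$$
Since $\sum_iN_i\le mT$, Cauchy–Schwarz and (6) yield the second term of the minimum.

For the first term, we bound the time an item takes to freeze. Suppose $N_i\ge1$, and put $n=N_i-1$ and $x=\sqrt{mL}/\varepsilon$. In the first $n$ plays of $i$, the minimum in (3) is its first argument, so $\sum1/(v_{t,i}+\varepsilon)\le x^2$ over these plays. By Proposition 1, over the same plays,
$$\sum v_{t,i}\le n(\sigma_i^2+2\Sigma_{ii})+16mh\,d\log(eT)\le3n\sigma_i^2+16mdh^2 .$$
Cauchy–Schwarz now gives $n^2\le x^2(3n\sigma_i^2+n\varepsilon+16mdh^2)$. Recall that $y^2\le Ay+B$ implies $y\le A+\sqrt B$ for $A,B\ge0$. Using also $x\varepsilon\le h\sqrt{md}$, we obtain
$$N_i\le3x^2\sigma_i^2+5xh\sqrt{md}+1 .$$
From $\sqrt{yz}\le y+z/4$ and $\Sigma_{ii}\le\sigma_i\sqrt{\Sigma_{ii}}$, it follows that
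$$\sqrt{\Sigma_{ii}N_i}\le3x\sigma_i\sqrt{\Sigma_{ii}}+2h\sqrt{md}.$$
Thus (7) becomes $\varepsilon T\le21\sqrt{mLh}\,\Lambda/\varepsilon+24h^2d\sqrt{md}$. Solving this quadratic inequality gives
$$\varepsilon T\le5(mLh)^{1/4}\sqrt{\Lambda T}+24h^2d\sqrt{md},$$
and (6) concludes. ∎

## 3 Regret lower bound

In the next statement, $g$ sets the size of the catalogue and $q$ sets the amount of correlation.

**Theorem 4.** *For all sufficiently large $n$ and all integers $g,q\ge1$, there is a catalogue with*
$$m=gq(n+1),\qquad \log\frac d{gq}\le n^{o(1)},\qquad g\log2\le\log P\le3g\log\frac d{gq},$$
*with the following property. For every $T\ge md^2$, there is a matrix $\Sigma$ with $\operatorname{tr}\Sigma\ge cd$, $V=q\operatorname{tr}\Sigma$ and $\Lambda=\sqrt q\operatorname{tr}\Sigma$ such that every algorithm, even one that knows $\Sigma$, has*
$$\mathbb E[R_T]\ge c\,(gm)^{1/4}\sqrt{\Lambda T}\ge c\Big(\frac{m\log P}{3\log d}\Big)^{1/4}\sqrt{\Lambda T}$$
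*for some distribution on $[0,1]^d$ with covariance $\Sigma$ and some menu rule. When $q=1$, the items are independent.*

Take $g$ and $q$ to be fixed powers of $n$, rounded up, and $T=md^2$. Then $h=m^{o(1)}$, and Theorems 3 and 4 give the exponents announced in the introduction. The case $g=q=1$ rules out every general bound of the form $m^\kappa\sqrt{VT}\operatorname{polylog}(PdT)$ with $\kappa<1/4$.

The environment will repeatedly hide one good action among decoys. About $\sqrt n$ of its items are better than the data suggest, a discrepancy that is within the normal fluctuation of a sum over $n$ items. Its other items are disclosed. The decoys must show the same pattern without using up many items. They must therefore share their disclosed items while having distinct undisclosed ones, whichever positions are disclosed.

### 3.1 A small catalogue with every sharing pattern

The construction adapts a protocol for conditional disclosure of secrets (Liu et al., 2017; Alon et al., 2024). That protocol comes from private information retrieval (Dvir and Gopi, 2016) and uses matching vectors in the style of Frankl and Wilson (1981) and Grolmusz (2000).

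**Lemma 5.** *For large $n$, there are integers $n^2\le K\le D$ with $\log D\le\exp(C\sqrt{\log n}\log\log n)$, a set $X$ with $|X|\le D^3$, and maps $\pi_1,\dots,\pi_n:X\to[D]$ such that:*

*(a) each $\pi_j$ sends the uniform distribution on $X$ to the uniform distribution on $[D]$;*

*(b) for every $J\subseteq[n]$, $X$ has a partition into blocks of size $K$ on each of which $\pi_j$ is injective for $j\in J$ and takes at most $K/n^2$ values for $j\notin J$.*

*Proof.* Let $e_2$ and $e_3$ be the least powers of $2$ and $3$ that are at least $1+\sqrt{\log_2n}$. Put $w=e_2e_3-1\ge\log_2n$, and choose distinct $w$-subsets $S_1,\dots,S_n$ of $[2w]$.

Let $u_j$ be the vector over $\mathbb F_2$ indicating which $(e_2-1)$-subsets of $[2w]$ lie in $S_j$. Define $v_j$ over $\mathbb F_3$ in the same way with $(e_3-1)$-subsets. Pad with zeros to a common dimension $H\le\exp(C\sqrt{\log n}\log\log n)$.

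By Lucas' theorem, $\langle u_i,u_j\rangle=\binom{|S_i\cap S_j|}{e_2-1}\bmod2$ equals $1$ if $|S_i\cap S_j|\equiv-1\pmod{e_2}$, and $0$ otherwise. The analogous statement holds for $\langle v_i,v_j\rangle$ with $e_3$. Both congruences hold exactly when $|S_i\cap S_j|=w$. Therefore both inner products equal $1$ when $i=j$, and at least one vanishes when $i\ne j$.

On $X_0=\mathbb F_2^H\times\mathbb F_3^H$, define
$$\pi_j^0(y,z)=\big(\{y,y+u_j\},\ \langle v_j,z\rangle\big).$$
This map takes $3\cdot2^{H-1}$ values, equally often. Let $\iota:\mathbb F_2\to\mathbb F_3$ send $0$ to $0$ and $1$ to $1$. For $J\subseteq[n]$, put
$$\Phi_J(y)=\sum_{i\in J}\iota(\langle u_i,y\rangle)\,v_i .$$
The graphs $\{(y,\Phi_J(y)+z_0):y\in\mathbb F_2^H\}$, for $z_0\in\mathbb F_3^H$, partition $X_0$. Two distinct points of one graph can have the same image under $\pi^0_j$ only if their first coordinates are $y$ and $y+u_j$. They do so exactly when
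$$\sum_{i\in J}\big[\iota(\langle u_i,y+u_j\rangle)-\iota(\langle u_i,y\rangle)\big]\langle v_i,v_j\rangle=0 .$$
Every term with $i\ne j$ vanishes, and the term $i=j$ equals $\pm1$. So on each graph, $\pi^0_j$ is injective if $j\in J$ and exactly two-to-one otherwise.

Finally, take $k$-th Cartesian powers of the set, the maps and the partitions, with $k=\lceil2\log_2n\rceil$. This gives $|X|=6^{Hk}$, $K=2^{Hk}$ and $D=(3\cdot2^{H-1})^k$. For $j\notin J$, the map $\pi_j$ is $2^k$-to-one on each block. ∎

### 3.2 Proof of Theorem 4

We first treat $g=q=1$, for any $T\ge n^2d_0$, where $d_0=nD$. Set
$$c_0=\frac1{200},\qquad p=\sqrt{c_0/n},\qquad s=np,\qquad \gamma=\sqrt{\frac{c_0d_0}{sT}}\le\frac1n .$$
All $o(1)$ terms refer to $n\to\infty$ and are uniform in $T$ and in the algorithm.

**The instance.** There are $d_0$ random items $i\in[n]\times[D]$, with independent Bernoulli rewards of means $(1+\gamma\theta_i)/2$. The signs $\theta_i\in\{\pm1\}$ are drawn uniformly and independently before the game. The covariance does not depend on them. There are also $2n+1$ offset items $o\in\{-n,\dots,n\}$, with constant rewards $(1+\gamma o)/2$.

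For $x\in X$, write $x[j]=(j,\pi_j(x))$. The catalogue consists of the actions $a(x,o)=\{x[1],\dots,x[n],o\}$. Their number is between $2$ and $d_0^3$.

**The menus.** The game has $M=\lceil d_0/K\rceil$ stages of $\tau=\lfloor T/M\rfloor$ rounds. Leftover rounds have a one-action menu. Note that $M\le2d_0/K$, $M\tau\ge T/2$ and $\tau\le TK/d_0$. The environment also makes announcements, which the player is free to ignore.

At the start of a stage, set $r_i=\theta_i$ if this sign has been announced. Otherwise set $r_i=\tanh(\lambda Z_i)$, where $\lambda=\operatorname{artanh}\gamma\le2\gamma$ and $Z_i$ is the number of ones minus the number of zeros observed on item $i$. The stage runs as follows.

1. Draw $x^*$ uniformly from $X$. Put each $j\in[n]$ in $J$ independently, with probability $p\big(1+\frac12(\theta_{x^*[j]}-r_{x^*[j]})\big)$.
2. Let $B$ be the block containing $x^*$ in the partition associated with $J$. Announce $J$, $B$, and the signs $\theta_{x[j]}$ for all $x\in B$ and $j\notin J$.
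3. For $\tau$ rounds, offer $\{a(x,o_x):x\in B\}$, with the actions labelled by $x$, where
$$o_x=-\Big\lfloor\sum_{j\in J}r_{x[j]}+\sum_{j\notin J}\theta_{x[j]}\Big\rfloor .$$
4. Announce $x^*$ and the signs of all its random items.

The mean reward of the action labelled $x$ is
$$\frac{n+1}2+\frac\gamma2\big(F(x)+e_x\big),\qquad F(x)=\sum_{j\in J}(\theta_{x[j]}-r_{x[j]}),\quad e_x\in[0,1).\tag{8}$$

**Step 1: the posterior is a product.** Let $\mathcal H$ be the history at the start of a stage, including the announcements and the player's past randomization. As a function of $\theta$, its likelihood is a product of reward likelihoods, indicators of announced signs, and selection probabilities of earlier sets $J$. The selection probabilities involve only announced signs. Given $\mathcal H$, the signs are therefore independent with means $r_i$.

It follows that, given $(\mathcal H,x^*)$, each $j$ belongs to $J$ independently with probability exactly $p$. So $J$ is independent of $(\mathcal H,x^*)$, and $x^*$ is uniform on $B$ given $(\mathcal H,J,B)$.

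Given $(\mathcal H,J,x^*)$, the signs are still independent, and only the laws of those of $x^*$ change. For $i=x^*[j]$, the law of $\theta_i$ is multiplied by the density
$$1+\frac{\theta_i-r_i}2\quad\text{if }j\in J,\qquad 1-\frac p{1-p}\cdot\frac{\theta_i-r_i}2\quad\text{if }j\notin J.\tag{9}$$

**Step 2: most signs remain uncertain.** We claim that at the start of every stage,
$$\sum_i\mathbb E[r_i^2]\le13c_0d_0.\tag{10}$$
A stage announces at most $K/n+n\le2K/n$ signs. Over the whole game this is at most $4d_0/n\le c_0d_0$ signs.

For every random item, let $n_i$ and $Z_i$ count only the observations made before its sign was announced. Then $Z_i=\gamma\theta_in_i+Z_i'$, where $Z_i'$ is a martingale sum with $\mathbb E[Z_i'^2]\le\mathbb E[n_i]$. Since $\min\{1,(y+z)^2\}\le2y^2+2|z|$,
$$\mathbb E\tanh^2(\lambda Z_i)\le(2\lambda^2+2\lambda\gamma)\,\mathbb E[n_i]\le12\gamma^2\,\mathbb E[n_i].$$
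A round of a stage observes at most $|J|$ items with unannounced signs, so $\sum_i\mathbb E[n_i]\le sT$. As $12\gamma^2sT=12c_0d_0$, this proves (10).

**Step 3: the hidden action is the best by a margin.** Fix a stage. By Lemma 5(a), Step 1 and (10),
$$\mathbb E\sum_{j\in J}r^2_{x^*[j]}\le13c_0s .$$
By Markov's inequality, this sum exceeds $s/4$ with probability at most $0.26$. Also, $3s/4\le|J|\le2s$ with probability $1-o(1)$.

Condition on a value of $(\mathcal H,J,x^*)$ for which the sum is at most $s/4$ and $|J|$ is in this range. By (9), $F(x^*)$ has mean $\frac12\sum_{j\in J}(1-r^2_{x^*[j]})\ge s/4$. For every other $x\in B$, injectivity gives $x[j]\ne x^*[j]$ for all $j\in J$, so $F(x)$ has mean zero.

By Hoeffding's inequality, all $K$ sums are within $s/16$ of their means, except with probability $2Ke^{-s/1024}$. This is $o(1)$, because $\log K=n^{o(1)}$ and $s=\sqrt{c_0n}$. By (8), with overall probability at least $0.74-o(1)$, the hidden action beats every other offered action by at least $\frac\gamma2(s/8-1)\ge\gamma s/20$.

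**Step 4: the hidden action is rarely played.** Condition on $(\mathcal H,J,B)$. Let $\mathbb P_x$ be the law of the announced signs and of the $\tau$ rounds given $x^*=x$. Let $\mathbb P_0$ be their law when the densities (9) are omitted and the menu is formed by the same formula. Let $N_x$ count the plays of $x$ in the stage. We bound $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)$ by the chain rule.

Among the announced signs, at most $n$ have different laws under the two measures. By (9) and $\mathrm{KL}\le\chi^2$, each contributes at most $p^2$.

After the announcement, both posteriors remain products throughout the stage. They differ only on the items $x[j]$ with $j\in J$, and by injectivity these are observed only when $x$ is played. Both predictive laws of such an observation are Bernoulli with parameter in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$. Their divergence is at most $4\gamma^2/(1-\gamma^2)\le6\gamma^2$. Hence
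$$\frac1K\sum_{x\in B}\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le np^2+\frac{6\gamma^2|J|}K\sum_{x\in B}\mathbb E_0[N_x]=c_0+\frac{6\gamma^2|J|\tau}K .$$
The expectation of the right side is at most $7c_0$.

The events $\{N_x>\tau/2\}$ are disjoint, so their average probability under $\mathbb P_0$ is at most $1/K$. Pinsker's and Jensen's inequalities give
$$\mathbb P(N_{x^*}>\tau/2)\le1/K+\sqrt{7c_0/2}\le0.14+o(1).$$

By Steps 3 and 4, each stage has regret at least $\frac\tau2\cdot\frac{\gamma s}{20}$ with probability at least $1/2$. Regret is nonnegative, so
$$\mathbb E[R_T]\ge\frac{T\gamma s}{160}=\frac{c_0^{3/4}}{160}\,n^{1/4}\sqrt{d_0T}.\tag{11}$$

**Step 5: general $g$ and $q$.** Run $g$ copies of this environment on disjoint items, with independent signs and randomness. An action consists of one action per copy, and the menu is the product of the menus. For any one copy, the player and the other copies together form a randomized player. So (11) applies to each copy, and the regrets add up.

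Next, replace every item by $q$ items that always have the same reward. This multiplies the regret by $q$, reveals nothing new, and leaves $P$ unchanged. We now have
$$m=gq(n+1),\qquad d=gq(d_0+2n+1),\qquad \operatorname{tr}\Sigma=gqd_0\frac{1-\gamma^2}4,\qquad \sigma_i^2=q\Sigma_{ii}.$$
These give the stated parameters, and $T\ge md^2$ implies $T\ge n^2d_0$. The expected regret is at least $c\,gq\,n^{1/4}\sqrt{d_0T}$, whereas
$$(gm)^{1/4}\sqrt{\Lambda T}\le\tfrac12\,gq\,(n+1)^{1/4}\sqrt{d_0T}.$$
The bound holds on average over the signs, hence for some fixed signs. ∎

## 4 Limits of ellipsoidal confidence bounds

One might hope to keep the width of `OLS-UCBV` and change only its centre and its exploration factor. We determine what this can achieve, in a Gaussian model where no range term is needed.

Let $Y_t\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^m$, with $\Sigma\neq0$ known, and let the target action be $a=[m]$. A sampling rule plays arbitrary subsets, possibly empty, for $T$ rounds. Write $n_i,n_{ij}$ for the final counts, and
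$$\omega(\Gamma)^2=\sum_{i,j}\frac{n_{ij}\Gamma_{ij}}{n_in_j}+\sum_i\frac{\Gamma_{ii}}{n_i},$$
with $\omega=\infty$ if some item is unobserved. The width $\|\mathbf D_T^{-1}a\|_{\mathbf Z_T}$ of Zhou et al. (2024a), without its range term, is $\omega(\Sigma)$. Their regret bound uses the entrywise positive part $\Sigma_+$.

Call a factor $f$ *valid* for $\omega$ at level $\delta$ if a single estimator has error at most $f\omega$ on $\langle a,\mu\rangle$ with probability at least $1-\delta$, for every $\mu$ and every sampling rule.

**Theorem 6.** *Let $\delta\le1/3$ and $\ell=\log(10mT/\delta)$.*

*(i) For every $\Sigma$, the factor $\sqrt{2m\ell}$ is valid for $\omega(\Sigma)$, and the factor $9m^{1/3}\ell^{3/4}$ is valid for $\omega(\Sigma_+)$.*

*Suppose further that $m$ is large enough and $T>m^2$.*

*(ii) For some $\Sigma$ with nonnegative entries, every factor valid for $\omega(\Sigma_+)$ is at least $cm^{1/3}$.*

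*(iii) For some $\Sigma$, every factor valid for $\omega(\Sigma)$ is at least $cm^{1/2}$.*

*Proof of (i).* Except with probability $2mTe^{-\ell}$, all empirical means satisfy $|\hat\mu_i-\mu_i|\le\sqrt{2\ell\Sigma_{ii}/n_i}$. The first claim follows by Cauchy–Schwarz.

For the second claim, we use (4) with different weights. Fix $\gamma>0$. At round $t$, each $i\in A_t$ is *offered* the weight $x_{t,i}=\min\{4/n_{t,i},\rho_{t-1,i}\}$. For $U\subseteq A_t$, write
$$x_t(U)=\sum_{i\in U}x_{t,i},\qquad \|U\|_t^2=\sum_{i,j\in U}x_{t,i}x_{t,j}\Sigma_{ij}.$$
Call $U$ *cheap* if $\sqrt{x_t(A_t)}\,\|U\|_t\le\gamma x_t(U)$. By the triangle inequality, a disjoint union of cheap sets is cheap. Before seeing $Y_t$, choose a maximal cheap set $U_t$ by a fixed rule. Accept its offers and reject the others: $w_{t,i}=x_{t,i}\mathbb 1\{i\in U_t\}$.

The martingale $\sum_{t,i}w_{t,i}\eta_{t,i}$ has total conditional variance $\sum_t\|U_t\|_t^2\le\gamma^2\sum_tx_t(U_t)\le\gamma^2m$. Its absolute value is thus at most $\gamma\sqrt{2m\ell}$, except with probability $2e^{-\ell}$.

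We now bound the unspent weight. Call an offer to item $i$ *late* if $n_{t,i}>n_i/2$. The rejected late offers to $i$ sum to at least $\rho_{T,i}$. To see this, suppose $\rho_{T,i}>0$. If some late offer equals $\rho_{t-1,i}$, it must have been rejected, and it is at least $\rho_{T,i}$. Otherwise the late offers sum to at least $2$, of which at most $1$ was accepted.

Let $E_t$ be the set of items with a rejected late offer at round $t$, and put $\omega=\omega(\Sigma_+)$. Late offers are at most $8/n_i$, so $\sum_t\|E_t\|_t^2\le64\omega^2$. By maximality of $U_t$, the set $E_t$ is empty or not cheap. Since $\sum_tx_t(A_t)\le4m\ell$,
$$\sum_i\rho_{T,i}\le\sum_tx_t(E_t)\le\frac1\gamma\sum_t\sqrt{x_t(A_t)}\,\|E_t\|_t\le\frac{16\,\omega\sqrt{m\ell}}\gamma .$$
By (4), Cauchy–Schwarz and $\rho_{T,i}^2\le\rho_{T,i}$, the error is at most
$$\sqrt{2\ell}\,\Big(\gamma\sqrt m+\omega\big(\textstyle\sum_i\rho_{T,i}\big)^{1/2}\Big).$$
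Choose $\gamma\in2^{\mathbb Z}$ in $[\omega m^{-1/6},2\omega m^{-1/6})$. The error is then at most $9m^{1/3}\ell^{3/4}\omega$. Since $\operatorname{tr}\Sigma/T\le\omega^2\le(m+1)\operatorname{tr}\Sigma$, at most $4mT$ values of $\gamma$ can occur. A union bound over them concludes.

*Proof of (ii) and (iii).* Take $\Sigma=I+\nu^2zz^\top$ with $z\in\{\pm1\}^m$. For (ii), all $z_i$ equal $1$ and $\nu=m^{-1/3}$. For (iii), exactly $\lceil2m/3\rceil$ of them equal $1$ and $\nu=1$. Put $\epsilon=\nu/10$. Under hypothesis $b\in\{\pm1\}$, draw $\mu_i=b\epsilon z_i+\zeta_i$ with independent standard normal $\zeta_i$.

The first round plays $[m]$ and returns
$$Y_{1,i}=z_iW+\zeta_i+\xi_i,\qquad W\sim\mathcal N(b\epsilon,\nu^2),$$
where the $\xi_i$ are independent standard normal variables. The sampling rule is allowed to depend on $(\mu,b)$. It can draw $W$ from its conditional law given $(\mu,Y_1)$, so we may assume that it knows $W$. The variables
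$$G_i=\mu_i-\tfrac12(Y_{1,i}-z_iW)=b\epsilon z_i+\tfrac12(\zeta_i-\xi_i)$$
are independent of each other and of $(W,Y_1)$. Let $\phi_{i,b}$ be the density of $G_i$.

The rule *marks* item $i$ with probability $\min\{1,\phi_{i,-b}(G_i)/\phi_{i,b}(G_i)\}$. Let $J$ be the set of unmarked items. The probability of being unmarked is the total variation distance between $\phi_{i,1}$ and $\phi_{i,-1}$, which is at most $\nu/8$. So $|J|\le\nu m/4$ with probability $1-o(1)$. On this event, in case (iii), enlarge $J$ by a fixed rule so that $\sum_{i\in J}z_i=0$ and $|J|\le m/2$. The rule then plays each singleton outside $J$ exactly $m$ times, and afterwards plays the empty set.

On the event that $i$ is marked, $G_i$ has sub-density $\min\{\phi_{i,1},\phi_{i,-1}\}$ under both hypotheses. Given $W$, the joint law of $Y_1$, the marks and the marked means therefore does not depend on $b$. Only marked items are sampled again. Hence the two laws of the history are no further apart in total variation than the two laws of $W$, that is, at most $0.08$. For any estimator $\hat\vartheta$, there is thus a value of $b$ under which $b\hat\vartheta\le0$ with probability at least $0.46$.

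Finally,
$$\omega(\Sigma)^2\le4(|J|+1)+\nu^2\Big(\Big|\sum_{i\in J}z_i\Big|+1\Big)^2,\qquad b\langle a,\mu\rangle\sim\mathcal N\Big(\epsilon\sum_iz_i,\ m\Big).$$
With probability $1-o(1)$, case (ii) has $\omega\le2m^{1/3}$ and $b\langle a,\mu\rangle\ge m^{2/3}/20$, and case (iii) has $\omega\le2\sqrt m$ and $b\langle a,\mu\rangle\ge m/60$. So with probability greater than $1/3$, the error is at least $m^{1/3}\omega/40$ in case (ii) and $\sqrt m\,\omega/120$ in case (iii). This holds on average over $\mu$, hence for some fixed $\mu$. ∎

## 5 Comparisons

Table 1 lists gap-free bounds. Zhou et al. (2024a) state the rate $\sqrt{VT}$, but their exploration parameter contains the term $6d\log\log(1+t)$, so the rate must be read with $d$ fixed and $T\to\infty$. Some further dependence on the dimension is unavoidable even for a fixed action set: $m$ independent two-armed problems played in parallel have $V\le m/2$ and minimax regret of order $m\sqrt T$. Theorem 3 replaces the factor $d$ by $(m\log P)^{1/4}$, the complexity $V$ by $\Lambda$, and a nonlinear maximization by a linear one.

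| Algorithm | Noise | Availability analysed | Optimization | Leading term |
|---|---|---|---|---|
| `CUCB` | bounded | fixed | linear | $\sqrt{mdT}$ |
| `OLS-UCBV` | bounded, unknown $\Sigma$ | fixed | nonlinear | $d\sqrt{VT}$ |
| `COS-V` | bounded, unknown $\Sigma$ | fixed | linear | $\sqrt{mT\operatorname{tr}\Sigma}$ as $T\to\infty$ |
| `RegretMED` | $\mathcal N(0,I)$ | fixed | design problem | $\sqrt{dT\log P}$ |
| `FreezeUCBV` | bounded, unknown $\Sigma$ | adaptive | linear | $(m\log P)^{1/4}\sqrt{\Lambda T}$ |
| Lower bound (Theorem 4) | bounded, known $\Sigma$ | adaptive | any | $(m\log P)^{1/4}\sqrt{\Lambda T}$ |

*Table 1: Gap-free regret up to logarithms for `CUCB` (Kveton et al., 2015), `OLS-UCBV` (Zhou et al., 2024a, with its exploration parameter made explicit), `COS-V` (Zhou et al., 2024b) and `RegretMED` (Wagenmaker et al., 2021).*

For changing availability, the benchmark has been the rate $\sqrt{mdT}$, which uses neither the covariance nor the catalogue size (see Huang et al., 2026).

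The closest work to Theorem 4 is Jin (2026), on linear bandits with scalar feedback and arbitrary adaptive menus of $K\ge d$ vectors. He obtains the rate $(d\log K)^{1/4}\sqrt{dT}$ for $\log K\le d$, with an algorithm that is not polynomial-time. Our proof shares his plan of successive stages, a hidden action correlated with the posterior error, and amplification by products. His environment draws fresh feature vectors at every stage. Ours must draw from one small catalogue and withstand item-level feedback, which is what Lemma 5 makes possible.

Coefficient-wise upper bounds on the covariance come from Perrault et al. (2020) and Zhou et al. (2024a), and the item bonus follows Audibert et al. (2009). The estimator (4) has the form of online debiasing (Deshpande et al., 2018; Khamaru et al., 2021). Madhow et al. (2023) observe that keeping only the first observations of each coordinate removes the effect of adaptivity. The covariance-driven weights (3) and the cheap-set rule of Section 4 are, to our knowledge, new.

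Our optimality result is a worst-case statement over catalogues and menu rules. It does not settle the same regimes when $d$ is polynomial in $m$. It also does not apply to a fixed action set, where the player controls its own sampling and `RegretMED` does better for independent Gaussian items.
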